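# A square-root law for distributed block coordinate descent on randomly partitioned features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed block coordinate descent trains an $l_1$ regularized classifier by splitting the features at random over $P$ nodes and letting each node optimize its variables jointly. The aim is to need fewer communication rounds than methods that treat each variable separately. In this paper we determine how many rounds can be saved near the solution, for every Hessian and every $P$. If the decoupled model has condition number $\kappa_0$, then on a typical partition no local model gets below order $\sqrt{\kappa_0}$, even if it is designed using all the data. This bound is attained. We also give a deterministic formula for the condition number of the best local model, accurate up to one logarithm that cannot be removed. A simpler formula holds for the model that uses the actual loss, and a lower bound on its rounds extends to greedy variable selection with Armijo line search. That model is always within a factor $P$ of the best one. We show that no continuous rule based on the local Hessians can guarantee a factor below order $P/\log P$.

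**Keywords:** Distributed learning, $l_1$ regularization, block diagonal preconditioning

## 1. Introduction

When a linear classifier is trained on a cluster with a slow network, the running time is decided mainly by the number of communication rounds. Mahajan, Keerthi and Sundararajan (2014) designed their distributed block coordinate descent (DBCD) method for this setting. The features are split over the nodes once, at random. In each round every node minimizes a model of the objective that couples its own variables, and a line search combines the results.

Their framework admits almost any local model. They list four candidates, and leave open both the merit of the untested ones and the effect of the number of nodes $P$. Their experiments make these points intriguing: going from 25 to 100 nodes changes the number of rounds only mildly, and the proximal term in their model brings no benefit. This suggests asking what the best conceivable local model could do on a partition that was chosen blindly. *In this paper we determine, for every Hessian and every $P$, how many rounds coupling can save on a random partition.*

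Section 2 sets up the algorithm and lists our contributions. Section 3 discusses related work. Section 4 introduces the three quantities that govern the answer, and Section 5 states the main theorems. Section 6 evaluates them on explicit Hessians and shows that they are sharp. Section 7 considers which model to use, and Section 8 concludes. The proofs are in the appendix.

## 2. A generic algorithm

**Problem formulation.** Let $X$ be the $n\times m$ data matrix. The problem is to minimize
$$F(w)=f(w)+\lambda\|w\|_1,\qquad f(w)=\frac1n\sum_i \ell_i\big((Xw)_i\big),\qquad \lambda>0 .$$
Write $g=\nabla f$. We make two standard assumptions.

**P1.** Each $\ell_i$ is nonnegative and twice continuously differentiable, with $\ell_i''>0$. The least squares and logistic losses qualify.

**P2.** A minimizer $w^*$ has support $\{1,\dots,s\}$ after relabeling, $|g_j(w^*)|<\lambda$ for $j>s$, and the leading $s\times s$ submatrix $A$ of $\nabla^2f(w^*)$ is positive definite.

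The minimizer is then unique. Every positive definite $A$ arises from some least squares instance.

Each feature is sent independently and uniformly to one of $P$ nodes, where $2\le P\le s$. This gives blocks $B_1,\dots,B_P$, which stay fixed. All probabilities refer to this partition, and $C$ denotes an absolute constant.

**Generic algorithm.** We use the following form of DBCD.

> **Algorithm 1.** For $t=0,1,\dots$
>
> (a) Each node $p$ picks a working set $S_p^t\subset B_p$.
>
> (b) It minimizes a local model of $f$, plus the regularizer, over $S_p^t$. This gives a step $d_p^t$.
>
> (c) With $d^t=\sum_pd_p^t$, the vector $Xd^t$ is formed by one AllReduce.
>
> (d) A step size $\alpha^t$ is chosen, and $w^{t+1}=w^t+\alpha^td^t$.

The Armijo rule for step (d) returns $\alpha^t\in(0,1]$ such that
$$F(w^{t+1})\le F(w^t)+\sigma\alpha^t\Delta^t,\qquad \Delta^t=g(w^t)^Td^t+\lambda\|w^t+d^t\|_1-\lambda\|w^t\|_1, \tag{1}$$
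where $\sigma\in(0,1)$ is fixed.

**Counting rounds.** Take $S_p^t=B_p$, exact local solves and a constant step $\alpha$. Let the model be either a gradient consistent quadratic, or the actual loss with a proximal term. Let $H$ be its Hessian on the support at $w^*$. This matrix is positive definite and block diagonal.

By P2, an iterate close to $w^*$ with the correct support keeps its support and its signs. To first order, one round therefore multiplies the error by $I-\alpha H^{-1}A$. The best $\alpha$ gives spectral radius $(\kappa(H)-1)/(\kappa(H)+1)$, where
$$\kappa(H)=\lambda_{\max}(H^{-1}A)\,\lambda_{\max}(A^{-1}H).$$
So $\kappa(H)$ measures the asymptotic number of rounds per digit of accuracy. Let $D$ be the block diagonal part of $A$. We compare three choices.

- **Decoupled model:** $\kappa_0=\kappa(\operatorname{diag}A)$, the model of Bian et al. (2013).
- **Proximal-Jacobi model:** $\kappa_{\rm PJ}=\inf_{\mu\ge0}\kappa(D+\mu\operatorname{diag}A)$. This is the model recommended by Mahajan et al., with the features scaled to $A_{jj}=1$ and the proximal constant tuned. Their block GLMNET model has the same $H$.
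- **Best model:** $\kappa_*=\min\kappa(H)$ over all block diagonal $H\succ0$. Here $H$ may depend on all of $A$ and on the partition.

**Contributions.**

1. We prove that $\kappa_*$ is typically at least of order $\sqrt{\kappa_0}$, with a constant that is sharp for large $P$.
2. We determine $\kappa_*$ and $\kappa_{\rm PJ}$ up to one logarithm, for every $A$ and $P$.
3. We prove a lower bound on the rounds of DBCD that holds for every variable selection rule under Armijo line search.
4. We show that the actual loss is a nearly minimax choice among models built from the local Hessians.

## 3. Related Work

**Distributed block methods (Trofimov and Genkin, 2014; Lee and Chang, 2017; Smith et al., 2018).** These methods use block diagonal models, as DBCD does. Their convergence theory takes the partition as given. It does not evaluate, for a general Hessian, the constants that a random partition produces.

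**Fixed and fresh blocks (Tu et al., 2017; Mendler-Dünner and Lucchi, 2020).** These papers are the closest in motivation. Both express the rate for a fixed partition through $\lambda_{\min}(D^{-1}A)$. They compute it for structured matrices, such as those with constant correlation, and find that resampling the blocks can be much faster. We determine this eigenvalue for every $A$ up to a logarithm; see (6) and (8) in the appendix. We also optimize over all models.

**Block Jacobi scaling (van der Sluis, 1969; Demmel, 2023).** For every partition, $\kappa(D)\le P\kappa_*$. This compares two unknown quantities without giving the size of either. For a given partition, $\kappa_*$ can be found by semidefinite programming; see Li (2026) for the corresponding certificates.

**Diagonal scaling (Jambulapati et al., 2021).** They prove that every *diagonal* $H$ has $\kappa(H)\ge\sqrt{\kappa_0}$. Our Theorem 1 extends this barrier to dense random blocks, even two blocks that each hold half of the variables.

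**Operator space methods.** The link between optimal condition numbers and factorization norms (Lemma 3) comes from the similarity theory of Haagerup and Paulsen; see Paulsen (2002). Lemma 4 is an inequality of noncommutative Rosenthal type (Junge and Xu, 2008; Junge and Parcet, 2010), which we prove by the truncation method of Haagerup and Musat (2007). We claim no novelty for these two lemmas.

## 4. The square-root law: Motivation

Define
$$a=\lambda_{\max}(A^{-1}\operatorname{diag}A),\qquad b=\lambda_{\max}\big(A\operatorname{diag}(A^{-1})\big),\qquad \rho=\lambda_{\max}\big((\operatorname{diag}A)^{-1}A\big).$$
Thus $1/a$ and $\rho$ are the extreme eigenvalues of $A$ scaled to unit diagonal. Since $A_{jj}(A^{-1})_{jj}\ge1$, we have $A\preceq b\,(\operatorname{diag}(A^{-1}))^{-1}\preceq b\operatorname{diag}A$. Hence $\rho\le b$, and
$$\kappa_0=a\rho\le ab. \tag{2}$$

A local model faces three obstacles.

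**Soft directions.** A direction of low curvature owes this to cancellation among features. A random partition separates most of the features that cancel, so no node sees that the direction is soft. This costs $a$.

**Stiff directions.** Inverting both $A$ and $H$ preserves the block structure and the condition number, and it exchanges $a$ with $b$. So $b$ is a cost too. By (2), coupling can at best turn the product $a\rho$ into a sum.

**Confusion of the two.** A stiff and a soft direction may agree on every node up to a sign. A block diagonal model must then give them the same curvature. More nodes provide more signs with which to arrange this. To measure the effect, put
$$M_j=A^{1/2}e_je_j^TA^{-1/2},\qquad j=1,\dots,s .$$
Call complex square matrices $G_1,\dots,G_s$ of any common size *admissible* if
$$\|G_j\|\le1\ \text{ for all } j,\qquad \sum_jG_j^*G_j\preceq P\,I,\qquad \sum_jG_jG_j^*\preceq P\,I .$$
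These act as matrix-valued signs with a total budget $P$. Define the deterministic quantity
$$\Phi_P=\sup_{G\text{ admissible}}\Big\|\sum_jG_j\otimes M_j\Big\| .$$
The Cauchy–Schwarz inequality and a rescaling of $G$ give
$$\Phi_P^2\le P\min(a,b),\qquad \Phi_P^2\le\Phi_Q^2\le\frac QP\,\Phi_P^2\quad\text{for }Q\ge P. \tag{3}$$

Our main result says that these three obstacles are the only ones.

## 5. The number of rounds

Fix $\delta\in(0,1)$ and let $L=\log(2s(P+1)/\delta)$.

### 5.1 Function approximation

**Theorem 1.** Let $\theta\in(0,1)$. With probability at least $1-\dfrac{2}{2+\theta^2(P-1)}$,
$$\kappa_*\ \ge\ (1-\theta)\Big(1-\frac1P\Big)\max(a,b)\ \ge\ (1-\theta)\Big(1-\frac1P\Big)\sqrt{\kappa_0}.$$

A failure probability of order $1/P$ is unavoidable. The ill-conditioning may come from a single pair of features, and they share a node with probability $1/P$.

**Theorem 2.** Let $K_P=a+b+\Phi_P^2$.

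(i) With probability at least $1-\delta$, we have $\kappa_*\le CLK_P$.

(ii) With probability at least $1-\frac3{P+2}-\delta$, we have $\kappa_*\ge K_P/(C\log(e/\delta))$.

In particular, $K_P/C\le\mathbb E\,\kappa_*\le CK_P\log s$.

Together with (3), this gives the dependence on the number of nodes, up to the logarithm. The cost is nondecreasing in $P$ and grows at most linearly. It does not grow at all while $P\le\max(a,b)/\min(a,b)$.

### 5.2 The actual loss and the proximal term

**Theorem 3.** Let $K_{\rm PJ}=\min(\kappa_0,\ Pa+b)$.

(i) With probability at least $1-\delta$, we have $\kappa_{\rm PJ}\le\min(\kappa_0,\kappa(D))\le 11LK_{\rm PJ}$.

(ii) With probability at least $1-\frac{7}{2P+4}$, we have $\kappa_{\rm PJ}\ge K_{\rm PJ}/240$.

So the actual loss gives a large saving over the decoupled model only if both $\rho\gg P$ and $\kappa_0\gg b$. Tuning the proximal constant gains at most a logarithmic factor over the better of the endpoints $\mu=0$ and $\mu=\infty$.

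### 5.3 Variable selection and line search

The recommended version of DBCD selects variables greedily, solves the local problems inexactly and uses line search. It is not a linear iteration, but a square-root bound still holds.

**Theorem 4.** With probability at least $1-\frac3{P+2}$, every neighborhood of $w^*$ contains a point $w^0\ne w^*$ with the following property. Run Algorithm 1 from $w^0$ with any working sets, any local steps satisfying $F(w^t+d_p^t)\le F(w^t)$, and any $\alpha^t\in(0,1]$ satisfying (1). Then dividing $F-F(w^*)$ by four takes at least
$$\frac{\sigma}{60}\max\Big(a,\frac bP\Big)\ \ge\ \frac\sigma{60}\sqrt{\frac{\kappa_0}P}$$
rounds.

The condition on the local steps holds for any number of coordinate descent cycles on the Proximal-Jacobi model, with any $\mu\ge0$. The point $w^0$ depends on the partition.

## 6. Evaluation on explicit Hessians

### 6.1 Flat eigenvectors

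Suppose $A$ has an orthonormal basis of complex eigenvectors whose entries all have modulus $s^{-1/2}$. Circulant matrices are an example. Let $\nu_1\ge\dots\ge\nu_s$ be the eigenvalues. Both $A$ and $A^{-1}$ have constant diagonal, so
$$\kappa_0=\frac{\nu_1}{\nu_s},\qquad a=\frac1s\sum_i\frac{\nu_i}{\nu_s},\qquad b=\frac1s\sum_i\frac{\nu_1}{\nu_i}.$$

**Proposition 5.** Let $k=\lfloor s/P\rfloor$ and $R=\frac1k\sum_{i\le k}\nu_i/\nu_{s+1-i}$. Then
$$\frac{R}{2+2\log k}\le\Phi_P^2\le9R .$$

The best model thus replaces the extreme eigenvalue ratio by three averages of ratios. Suppose a fixed fraction of the eigenvalues lies within a fixed factor of either end of the spectrum, as under power law decay. Then $a$ or $b$ is of order $\kappa_0$, and coupling saves only a constant factor in expectation, even for $P=2$.

### 6.2 The square root is attained

Let $s$ be even and $u=s^{-1/2}(1,\dots,1)^T$. Let $v\perp u$ have entries $\pm s^{-1/2}$. For $\Lambda>1$ put
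$$A=I+(\Lambda-1)uu^T-(1-1/\Lambda)vv^T. \tag{4}$$
Then $\kappa_0=\Lambda^2$. No diagonal $H$ does better, since it has $u^THu=v^THv$.

Let $\Pi$ be the orthogonal projector onto the span of the restrictions of $u$ to the blocks. The matrix $H=I+(\Lambda-1)\Pi$ is block diagonal and satisfies $H\succeq A$. Since $A^{-1}\preceq I+(\Lambda-1)vv^T$,
$$\kappa(H)\le\big\|H+(\Lambda-1)H^{1/2}vv^TH^{1/2}\big\|.$$
The right side would equal $\Lambda$ if $\Pi v=0$. Fix $P$ and $\Lambda$ and let $s\to\infty$. The law of large numbers gives $\|\Pi v\|\to0$ in probability, so $\kappa_*\le\sqrt{\kappa_0}+o(1)$. Thus Theorem 1 has the right exponent, and the right constant as $P\to\infty$.

In this example $a$ and $b$ tend to $\Lambda$. By Theorem 3, Proximal-Jacobi therefore loses a factor of order $\min(P,\Lambda)$ against the best model.

### 6.3 The logarithm is needed

Let $P=2$, and take the direct sum of $2^k$ copies of (4), each of even order $k$ and with $\Lambda=k$. Then $a,b\le2k$, so $K_2\le8k$ by (3).

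With probability at least $1-e^{-2}$, some copy is split exactly along the signs of its $v$. For that copy $u^THu=v^THv$ for every block diagonal $H$, so $\kappa_*\ge k^2$. Since $s=k2^k$, this gives $\kappa_*\ge K_2(\log s)/16$.

## 7. Recommended local model

The best model may use information that no node has. Call a rule *local* if, for each partition, it maps the positive definite matrix $D$ continuously to a block diagonal $H\succ0$. The rule $H=D$ always has $\kappa(H)\le P\kappa_*$. No local rule has a much better guarantee.

**Theorem 6.** For every even $P\ge4$ and every local rule, there is a matrix $A$ of order $P^2$ such that
$$\mathbb E\,\kappa(H)\ \ge\ \frac{P}{C\log P}\;\mathbb E\,\kappa_* .$$

In this minimax sense, the choice of the actual loss by Mahajan et al. is nearly optimal. Within the Proximal-Jacobi family, Theorem 3 shows that it is enough to try $\mu=0$ and the decoupled model.

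Theorem 1 also suggests a baseline. The decoupled model with tuned heavy ball momentum (Polyak, 1964) uses the same communication per round, and its linearization has spectral radius $(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$. So on every instance, for a typical partition, its asymptotic round count is within a constant factor of that of the best fixed model without momentum, or smaller. Combining momentum with coupling gives order $\sqrt{\kappa_*}$, which is at least of order $\kappa_0^{1/4}$.

## 8. Conclusion

On a random feature partition, coupling the variables can reduce the condition number to its square root and no further. The best model achieves $a+b+\Phi_P^2$ and the actual loss achieves $\min(\kappa_0,Pa+b)$, both up to a logarithm.

These results concern the phase near a nondegenerate solution. Apart from Theorem 4, they also concern fixed models and constant steps. It would be interesting to know how much a model learned during the run, such as block L-BFGS, can recover of the factor lost in Theorem 6.

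## Appendix

### Notation and four lemmas

For a finite family $N=(N_j)$ of matrices or operators, put
$$\operatorname{row}(N)=\Big\|\sum N_jN_j^*\Big\|^{1/2},\qquad \operatorname{col}(N)=\Big\|\sum N_j^*N_j\Big\|^{1/2}.$$
Both are norms, and the Cauchy–Schwarz inequality reads $\|\sum V_jW_j\|\le\operatorname{row}(V)\operatorname{col}(W)$. The trace and Frobenius norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$.

Let $E_p$ be the coordinate projector onto $B_p\cap\{1,\dots,s\}$. Put $M(B_p)=\sum_{j\in B_p}M_j=A^{1/2}E_pA^{-1/2}$. Direct computation gives
$$\sum_jM_j=I,\quad \operatorname{col}(M)^2=a,\quad\operatorname{row}(M)^2=b,\quad \chi:=\lambda_{\max}(A^{-1}D)=\Big\|\sum_pM(B_p)^*M(B_p)\Big\|. \tag{5}$$
For a family $N_1,\dots,N_s$, the *centered block sums* are $\tilde N_p=\sum_j(\mathbf 1[j\in B_p]-1/P)N_j$.

**Lemma 1.** Let $z_1,\dots,z_s$ be real vectors, $\Sigma=\sum_j\|z_j\|^2$ and $Y=\sum_p\|\sum_{j\in B_p}z_j\|^2$. Then
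$$\mathbb EY=\Big(1-\frac1P\Big)\Sigma+\frac1P\Big\|\sum_jz_j\Big\|^2,\qquad\operatorname{Var}Y\le\frac2P\Big(1-\frac1P\Big)\Sigma^2 .$$
Moreover, $Y\ge(1-\theta)(1-1/P)\Sigma$ with probability at least $1-2/(2+\theta^2(P-1))$.

*Proof.* We have $Y=\Sigma+2\sum_{i<j}I_{ij}\,z_i^Tz_j$, where $I_{ij}$ indicates that $i$ and $j$ share a node. These indicators are pairwise independent with mean $1/P$, and $\sum_{i<j}(z_i^Tz_j)^2\le\Sigma^2/2$. This gives the mean and the variance. The last claim is Cantelli's inequality. ∎

For $\theta=5/6$, the lemma gives $Y\ge\Sigma/12$ with probability at least $1-3/(P+2)$.

**Lemma 2.** For $s\times s$ matrices $N_1,\dots,N_s$, with probability at least $1-\delta/2$,
$$\operatorname{col}(\tilde N)^2\le10L\max\{\operatorname{col}(N)^2,\ \operatorname{row}(N)^2/P\}.$$

*Proof.* Scale the family so that the maximum equals $L/2$. Let $Y_j$ be the $Ps\times s$ matrix that stacks the blocks $(\mathbf 1[j\in B_p]-1/P)N_j$. The $Y_j$ are independent with mean zero, and $Y=\sum_jY_j$ has norm $\operatorname{col}(\tilde N)$. The matrix $Y_j^*Y_j=(1-1/P)N_j^*N_j$ is not random, and $\mathbb EY_jY_j^*\preceq I_P\otimes N_jN_j^*/P$. Put
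$$\Theta_j=\begin{pmatrix}-Y_j^*Y_j&Y_j^*\\Y_j&0\end{pmatrix}.$$

Fix an orthonormal eigenbasis of $Y_j^*Y_j$. For a basis vector $z$ with eigenvalue $t^2>0$, let $z'=Y_jz/t$, a random unit vector with mean zero. On the span of $(z,0)$ and $(0,z')$, the matrix $\Theta_j$ acts as
$$\Theta(t)=\begin{pmatrix}-t^2&t\\t&0\end{pmatrix}\preceq I .$$
These planes are mutually orthogonal, and $\Theta_j$ vanishes on their complement.

For $x\le1$ we have $e^x\le1+x+x^2$ and $e^x\le e$. So the diagonal entries of $e^{\Theta(t)}$ are at most $\min(1+t^4,e)$ and $1+t^2$, and both are at most $1+2t^2$. The off-diagonal blocks of $e^{\Theta_j}$ are linear in the vectors $z'$, so they have mean zero. Therefore
$$\mathbb Ee^{\Theta_j}\preceq I+2\begin{pmatrix}Y_j^*Y_j&0\\0&\mathbb EY_jY_j^*\end{pmatrix},\qquad\text{and hence}\qquad\sum_j\log\mathbb Ee^{\Theta_j}\preceq L\,I .$$

For independent Hermitian matrices, Tropp (2012, Theorem 3.6) shows that
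$$\Pr\Big[\lambda_{\max}\Big(\sum_j\Theta_j\Big)\ge h\Big]\le e^{-h}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\Theta_j}\Big).$$
For $h=2L$ this is at most $s(P+1)e^{-L}=\delta/2$. Outside this event $2LI-\sum_j\Theta_j\succeq0$. Its Schur complement gives $Y^*Y\preceq2L(2L+L/2)I=5L^2I$, as required. ∎

For a $P$-tuple $N$ of $s\times s$ matrices, let $\gamma(N)$ be the infimum of $\operatorname{row}(V)\operatorname{col}(W)$ over factorizations $N_p=V_pW_p$ through Hilbert spaces. Balancing two factorizations and concatenating them shows that $\gamma$ is subadditive. Taking $V_p=I$ or $W_p=I$ shows that $\gamma(N)\le\sqrt P\min\{\operatorname{row}(N),\operatorname{col}(N)\}$.

**Lemma 3.** For every partition, $\sqrt{\kappa_*}=\gamma\big(M(B_1),\dots,M(B_P)\big)$.

*Proof.* Let $H$ be block diagonal with $A\preceq H\preceq\kappa_*A$. Take $V_p=A^{1/2}H^{-1/2}E_p$ and $W_p=E_pH^{1/2}A^{-1/2}$. Then $V_pW_p=M(B_p)$, $\operatorname{row}(V)\le1$ and $\operatorname{col}(W)^2\le\kappa_*$.

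Conversely, let $M(B_p)=V_pW_p$. Put $Q_p=V_pV_p^*+\epsilon I$ and $H=\sum_pE_pA^{1/2}Q_p^{-1}A^{1/2}E_p$. For $z_p=A^{1/2}E_pz$, Cauchy–Schwarz gives
$$\Big\|\sum_p z_p\Big\|^2\le\Big\|\sum_p Q_p\Big\|\sum_p z_p^*Q_p^{-1}z_p .$$
That is, $A\preceq\|\sum_p Q_p\|\,H$. Since $V_p^*Q_p^{-1}V_p\preceq I$, we also have
$$A^{-1/2}HA^{-1/2}=\sum_pW_p^*V_p^*Q_p^{-1}V_pW_p\preceq\operatorname{col}(W)^2I .$$
As $A$ is real, the real part of $H$ satisfies the same two inequalities. Let $\epsilon\to0$. ∎

**Lemma 4.** Let $Z_1,\dots,Z_s$ be $k\times k$ matrices and $\xi_j=\mathbf 1[j\in B_1]-1/P$. Let $h$ be the maximum of $\operatorname{Re}\sum_j\operatorname{tr}(G_j^*Z_j)$ over admissible $k\times k$ families. Then $\mathbb E\|\sum_j\xi_jZ_j\|_{\rm tr}\ge h/(20P)$.

*Proof.* Let $G$ attain $h$. Put $\Gamma=\sum_j\xi_jG_j$ and $\tau=\mathbb E\xi_j^2\in[\frac1{2P},\frac1P]$.

We first bound fourth moments. A hat denotes the Hermitian dilation, $\hat G=\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$. Thus $\|\hat G_j\|\le1$ and $\sum_j\hat G_j^2\preceq PI$, and $\hat\Gamma^4$ has diagonal blocks $(\Gamma\Gamma^*)^2$ and $(\Gamma^*\Gamma)^2$. Expanding,
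$$\mathbb E\hat\Gamma^4=\tau^2\sum_{i,j}\big(\hat G_i^2\hat G_j^2+\hat G_i\hat G_j^2\hat G_i+(\hat G_i\hat G_j)^2\big)+(\mathbb E\xi_1^4-3\tau^2)\sum_j\hat G_j^4 .$$
Each of the three double sums has norm at most $P^2$, the third by Cauchy–Schwarz. Also $\mathbb E\xi_1^4\le1/P$. So $\mathbb E\hat\Gamma^4\preceq4I$, and clearly $\mathbb E\hat\Gamma^2\preceq I$.

The same bounds hold for $\Gamma_0=\Gamma-\xi_jG_j$. Condition on $\xi_j$, and expand $\hat\Gamma^2z=(\hat\Gamma_0+\xi_j\hat G_j)^2z$ for a unit vector $z$. The four terms have $L_2$ norms at most $2,1,1,1$. Hence $\mathbb E[\hat\Gamma^4\mid\xi_j]\preceq25I$.

Now write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is $\Gamma$ with its singular values truncated at $5$. Since $(t-5)_+\le t^2/20$,
$$\Gamma_2^*\Gamma_2\preceq(\Gamma^*\Gamma)^2/400,\qquad\Gamma_2\Gamma_2^*\preceq(\Gamma\Gamma^*)^2/400 .$$
Put
$$G_j'=\mathbb E[\xi_j\Gamma_2]/\tau=\mathbb E[\Gamma_2\mid j\in B_1]-\mathbb E[\Gamma_2\mid j\notin B_1].$$
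Each conditional expectation has norm at most $5/20$, so $\|G_j'\|\le1/2$. Bessel's inequality gives $\tau\sum_jG_j'^*G_j'\preceq\mathbb E\Gamma_2^*\Gamma_2\preceq I/100$, and likewise for $\sum_jG_j'G_j'^*$. So $2G'$ is admissible.

With $Z=\sum_j\xi_jZ_j$, we conclude that
$$\tau h=\mathbb E\operatorname{Re}\operatorname{tr}(\Gamma^*Z)\le5\,\mathbb E\|Z\|_{\rm tr}+\tau\operatorname{Re}\sum_j\operatorname{tr}(G_j'^*Z_j)\le5\,\mathbb E\|Z\|_{\rm tr}+\frac{\tau h}2 .$$
The claim follows from $\tau\ge1/(2P)$. ∎

### Proof of Theorem 1

Let $z$ be a real unit vector with $\sum_j\|M_jz\|^2=a$. By (5), $\chi\ge\sum_p\|M(B_p)z\|^2$. Lemma 1 then gives $\chi\ge(1-\theta)(1-1/P)a$ with the stated probability.

If $A\preceq H\preceq\kappa_*A$, taking block diagonal parts in the first inequality gives $D\preceq H$. So $\kappa_*\ge\chi$. This proves the theorem when $a\ge b$. Otherwise apply the argument to $A^{-1}$, which has the same $\kappa_*$. The second inequality of the theorem is (2). ∎

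For later use, take instead a real unit vector $z$ with $\sum_j\|M_j^*z\|^2=b$. Then
$$\chi\ge\max_p\|M(B_p)\|^2\ge \frac1P\sum_p\|M(B_p)^*z\|^2 .$$
Applying Lemma 1 to whichever of the two choices of $z$ gives more, we get
$$\Pr\Big[\chi\ge\tfrac1{12}\max(a,b/P)\Big]\ge1-\frac3{P+2}. \tag{6}$$

### Proof of Theorem 2

Write $\Phi=\Phi_P$.

**Upper bound.** We use the extension and factorization theorem for completely bounded maps (Paulsen, 2002, Theorems 8.2 and 8.4). Let $\varphi$ be a linear map from a subspace of a unital $C^*$-algebra to the $s\times s$ matrices, with $\|\varphi\|_{\rm cb}=\sup_k\|\mathrm{id}_k\otimes\varphi\|$ finite. The theorem provides a $*$-representation $\pi$ of the algebra and operators $V,W$ such that $\varphi(x)=V\pi(x)W$ on the subspace and $\|V\|\|W\|=\|\varphi\|_{\rm cb}$.

Take the algebra $\mathbb C^s\oplus\mathbb C^{s\times s}\oplus\mathbb C^{s\times s}$. Writing $e_{ij}$ for the matrix units, let $\varphi$ send
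$$e_j\oplus P^{-1/2}e_{j1}\oplus P^{-1/2}e_{1j}\ \longmapsto\ M_j .$$
A combination of these elements with matrix coefficients $G_j$ has norm at most one exactly when $G$ is admissible. So $\|\varphi\|_{\rm cb}=\Phi$. We obtain a decomposition $M_j=M_j^d+M_j^r+M_j^c$ that does not depend on the partition, with
$$M_j^d=V\pi(e_j\oplus0\oplus0)W,\quad M_j^r=\frac{V\pi(0\oplus e_{j1}\oplus0)W}{\sqrt P},\quad M_j^c=\frac{V\pi(0\oplus0\oplus e_{1j})W}{\sqrt P}.$$

The operators $\Pi_j=\pi(e_j\oplus0\oplus0)$ are mutually orthogonal projections, and $\sum_je_{j1}e_{j1}^*=\sum_je_{1j}^*e_{1j}=I$. Hence
$$\operatorname{row}(M^d),\ \operatorname{col}(M^d)\le\Phi,\qquad\operatorname{row}(M^r),\ \operatorname{col}(M^c)\le\Phi/\sqrt P .$$
By (5) and the triangle inequality, $\operatorname{row}(M^c)\le\sqrt b+2\Phi$ and $\operatorname{col}(M^r)\le\sqrt a+2\Phi$.

Now $M(B_p)=I/P+\tilde M^d_p+\tilde M^c_p+\tilde M^r_p$. We bound $\gamma$ on each of the four tuples.

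- The constant tuple $I/P$ has $\gamma\le1$.
- Let $\Pi(B)=\sum_{j\in B}\Pi_j$. The tuple $V\Pi(B_p)\cdot\Pi(B_p)W$ has $\gamma\le\Phi$. So does the constant tuple subtracted in centering. Hence $\gamma(\tilde M^d)\le2\Phi$.
- By Lemma 2, $\gamma(\tilde M^c)\le\sqrt P\operatorname{col}(\tilde M^c)\le\sqrt{10L}\,(\sqrt b+2\Phi)$ with probability at least $1-\delta/2$.
- By Lemma 2 for the adjoints, $\gamma(\tilde M^r)\le\sqrt{10L}\,(\sqrt a+2\Phi)$ with probability at least $1-\delta/2$.

Lemma 3 now gives $\sqrt{\kappa_*}\le1+2\Phi+\sqrt{10L}\,(\sqrt a+\sqrt b+4\Phi)$. Since $a\ge1$, this proves (i).

**Lower bound.** Choose an admissible $k\times k$ family $G$ and unit vectors $x=\sum_ie_i\otimes x_i$, $y=\sum_le_l\otimes y_l$ such that
$$\operatorname{Re}\,x^*\Big(\sum_jG_j\otimes M_j\Big)y\ge\frac45\Phi .$$
Let $U_1$ and $U_2$ have columns $x_i$ and $y_l$, so both have Frobenius norm one. Put $Z_j=U_1^*M_jU_2$. The left side above equals $\operatorname{Re}\sum_j\operatorname{tr}(\bar G_j^*Z_j)$, and the entrywise conjugate $\bar G$ is admissible. So $h\ge4\Phi/5$ in Lemma 4.

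Let $\Psi=\sum_p\|\sum_{j\in B_p}Z_j\|_{\rm tr}$. For any factorization $M(B_p)=V_pW_p$,
$$\Psi\le\sum_p\|U_1^*V_p\|_F\|W_pU_2\|_F\le\operatorname{row}(V)\operatorname{col}(W).$$
So $\Psi\le\sqrt{\kappa_*}$ by Lemma 3. Centering at most doubles an expected norm, so Lemma 4 gives
$$\mathbb E\Psi\ge\frac P2\,\mathbb E\Big\|\sum_j\xi_jZ_j\Big\|_{\rm tr}\ge\frac\Phi{50}.$$

Moving feature $j$ to another node changes $\Psi$ by at most $2\|Z_j\|_{\rm tr}\le2\|M_jU_2\|_F$, and $\sum_j\|M_jU_2\|_F^2\le a$. McDiarmid's bounded differences inequality gives $\Pr[\Psi\le\mathbb E\Psi-t]\le e^{-t^2/(2a)}$. Thus, with probability at least $1-\delta$,
$$\Phi/50\le\sqrt{\kappa_*}+\sqrt{2a\log(1/\delta)} . \tag{7}$$
By Theorem 1 with $\theta=5/6$, we have $\max(a,b)\le12\kappa_*$ with probability at least $1-3/(P+2)$. Together with (7), this proves (ii).

The bounds on $\mathbb E\kappa_*$ follow by integrating the tail in (i) and by taking $\delta=1/8$ in (ii). ∎

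### Proof of Theorem 3

Since $M(B_p)=I/P+\tilde M_p$ and $\sum_p\tilde M_p=0$, equation (5) gives $\chi=1/P+\operatorname{col}(\tilde M)^2$. By Lemma 2, with probability at least $1-\delta$,
$$\chi\le11L\max(a,b/P). \tag{8}$$
Cauchy–Schwarz gives $A\preceq PD$, so $\kappa(D)\le P\chi$. Letting $\mu\to\infty$ gives $\kappa_{\rm PJ}\le\kappa_0$. This proves (i).

For (ii), choose $z$ with $z^T(\operatorname{diag}A)z=1$ and $z^TAz=\rho$. Apply Lemma 1 to the vectors $z_jA^{1/2}e_j$. It shows that $z^TDz$ has mean at most $1+\rho/P$ and variance at most $2/P$. By Cantelli's inequality, $z^TDz\le\mu_0:=4+\rho/P$ except with probability $2/(9P+2)\le1/(2P+4)$.

Assume this event and the event in (6). For every $\mu\ge0$,
$$\kappa(D+\mu\operatorname{diag}A)\ge\frac{\rho}{\mu_0+\mu}\max(\chi,\mu a).$$
If $\mu\ge\mu_0$, the right side is at least $\rho a/2=\kappa_0/2$. If $\mu\le\mu_0$, it is at least
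$$\frac{\rho\chi}{2\mu_0}\ge\frac{\min(\rho,P)\max(a,b/P)}{120}.$$
This is at least $\kappa_0/120$ when $\rho\le P$, and at least $(Pa+b)/240$ otherwise. ∎

### Proof of Theorem 4

Fix the partition. By (6) and (2), it is enough to show that $\sigma\chi/5$ rounds are needed.

Let $\bar A=\nabla^2f(w^*)$, let $\bar D$ be its block diagonal part, and let $\|\cdot\|_{\bar A}$ and $\|\cdot\|_{\bar D}$ be their seminorms. Choose $z$ with $Dz=\chi Az$ and $z^TAz=1$, and pad it with zeros. Start from $w^0=w^*+\eta z$, so that $F(w^0)-F(w^*)=(\frac12+o(1))\eta^2$. All error terms refer to $\eta\to0^+$ and are uniform over runs.

The quantity $\Delta^t$ is a sum over the nodes. By convexity, the term of node $p$ is at most $F(w^t+d_p^t)-F(w^t)\le0$. So all the points $w^t$ and $w^t+d_p^t$ lie in the convex set $\{F\le F(w^0)\}$, which shrinks to $w^*$. By P1, on this set $\nabla^2f$ lies between $(1-o(1))\bar A$ and $(1+o(1))\bar A$.

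Taylor's theorem and $F(w^t+d_p^t)\le F(w^t)$ now give $\Delta^t\le-(\frac12-o(1))\|d^t\|_{\bar D}^2$. Summing (1) over the rounds yields
$$\sum_t\alpha^t\|d^t\|_{\bar D}^2\le(1+o(1))\,\eta^2/\sigma. \tag{9}$$
On the same set, the optimality conditions give
$$F(w)-F(w^*)\ge\big(\tfrac12-o(1)\big)\|w-w^*\|_{\bar A}^2+\sum_{j>s}\big(\lambda-|g_j(w^*)|\big)|w_j| .$$

Suppose the gap has been divided by four after $T$ rounds, and let $w$ be the iterate then. The last inequality and P2 give $\|w-w^*\|_{\bar A}\le(\frac12+o(1))\eta$, and $w_j=O(\eta^2)$ for $j>s$. The vectors $\bar Dz$ and $\chi\bar Az$ agree in their first $s$ coordinates. Hence
$$z^T\bar D(w-w^*)\le\big(\tfrac12+o(1)\big)\chi\eta,\qquad\text{whereas}\qquad z^T\bar D(w^0-w^*)=\chi\eta .$$
Using $\|z\|_{\bar D}=\sqrt\chi$, $\alpha^t\le1$ and (9), we get
$$\big(\tfrac12-o(1)\big)\chi\eta\le\sqrt\chi\sum_{t<T}\alpha^t\|d^t\|_{\bar D}\le(1+o(1))\,\eta\sqrt{\chi T/\sigma}.$$
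So $T\ge\sigma\chi/5$ for all small $\eta$. ∎

### Proof of Proposition 5

Let $\phi_i$ be the eigenvector of $\nu_i$. Write $\nu_l'=\nu_{s+1-l}$ and $\phi_l'=\phi_{s+1-l}$. In the bases $(\phi_i)$ and $(\phi'_l)$, the matrix $M_j$ has entries
$$\sqrt{\nu_i/\nu_l'}\;\omega_j(i,l),\qquad\omega_j(i,l)=\overline{\phi_i(j)}\,\phi_l'(j),\qquad|\omega_j(i,l)|=1/s .$$

**Lower bound.** For $r\le k$, let $G_j=\sqrt{Ps/r}\,\big(\overline{\omega_j(i,l)}\big)_{i,l\le r}$. Then $\|G_j\|^2=Pr/s\le1$ and $\sum_jG_jG_j^*=\sum_jG_j^*G_j=PI$. Test $\sum_jG_j\otimes M_j$ on the unit vectors $r^{-1/2}\sum_{i\le r}e_i\otimes\phi_i$ and $r^{-1/2}\sum_{l\le r}e_l\otimes\phi_l'$. This gives $\Phi_P^2\ge(Pr/s)\,\nu_r/\nu_r'$. Averaging the resulting bounds on $\nu_r/\nu'_r$, and using $s\le2Pk$, we get $R\le2(1+\log k)\Phi_P^2$.

**Upper bound.** Let $G$ be admissible, and split the entries of $M_j$ into three regions.

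For the region $i,l>k$, the contribution to $\sum_jG_j\otimes M_j$ is the contraction $\sum_jG_j\otimes e_je_j^T$ multiplied by truncations of $A^{1/2}$ and $A^{-1/2}$. Its norm is at most $\sqrt{\nu_{k+1}/\nu'_{k+1}}\le\sqrt R$.

Let $N_j$ be the part of $M_j$ in the region $i\le\min(l,k)$. By flatness and orthogonality, $\sum_jN_j^*N_j$ is diagonal, with entries
$$\frac1s\sum_{i\le\min(l,k)}\frac{\nu_i}{\nu_l'}\le\frac{kR}s\le\frac RP .$$
So this region contributes at most $\operatorname{row}(G)\operatorname{col}(N)\le\sqrt R$.

The remaining region, $l\le k$ and $l<i$, is handled in the same way with rows and columns exchanged. Hence $\Phi_P\le3\sqrt R$. ∎

### Proof of Theorem 6

Arrange the $P^2$ features in $P$ groups of size $P$. Let $\mathbf 1_r$ be the indicator vector of group $r$. Let $v_r\perp\mathbf 1_r$ be supported on that group, with entries $\pm P^{-1/2}$. Put
$$\Pi=\sum_rv_rv_r^T,\qquad A_0=I-\Pi+\sum_r\mathbf 1_r\mathbf 1_r^T .$$
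For signs $\zeta\in\{\pm1\}^P$, let $v=P^{-1/2}\sum_r\zeta_rv_r$ and
$$A=A_0+\epsilon(\Pi-vv^T)+\epsilon^2vv^T .$$

As $\epsilon\to0$, we have $A\to A_0$ and $\epsilon^2A^{-1}\to vv^T$. So $\epsilon^2a\to2-1/P$ and $\epsilon^2b\to(P+1)/P^2$. By (3), $K_P\le a+(P+1)b$. Theorem 2 then gives, for every $\zeta$,
$$\limsup_{\epsilon\to0}\ \epsilon^2\,\mathbb E\kappa_*\le C\log P. \tag{10}$$

Call a partition *good* if no group lies entirely on one node. This fails with probability at most $P^{2-P}\le1/16$. The kernel of $A_0$ is spanned by the $v_r$, so on a good partition the block diagonal part of $A_0$ is positive definite. By continuity, the output of the rule tends to a matrix $H_0$ that does not depend on $\zeta$.

Rescale $H_0$ so that $\lambda_{\max}(H_0^{-1}A_0)=1$. Then $H_0\succeq A_0$ and $\epsilon^2\kappa(H)\to v^TH_0v$. The average of this limit over $\zeta$ is $P^{-1}\sum_rv_r^TH_0v_r$.

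Let $I_r$ be the set of members of group $r$ that share their node with no other member of that group. Since $H_0$ is block diagonal,
$$v_r^TH_0v_r\ge\frac1P\sum_{j\in I_r}(H_0)_{jj}=\frac1P\,\mathbf 1_{I_r}^TH_0\mathbf 1_{I_r}\ge\frac1P\,\mathbf 1_{I_r}^TA_0\mathbf 1_{I_r}\ge\frac{|I_r|^2}P .$$
We have $|I_r|\le P$ and $\mathbb E|I_r|=P(1-1/P)^{P-1}\ge P/e$. So the good partitions contribute at least $(e^{-2}-1/16)P^2\ge P^2/14$ to $\mathbb E|I_r|^2$.

There are finitely many partitions, so for some $\zeta$,
$$\liminf_{\epsilon\to0}\ \epsilon^2\,\mathbb E\kappa(H)\ge P/14 .$$
Comparing this with (10) and taking $\epsilon$ small proves the theorem. ∎
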